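# Nearly Linear Time Lower Bounds for Recurrent Networks of Sigmoidal and Product Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network of sigmoidal, linear, and product units can compute the $l$th iterate of the logistic map in time $O(l)$. Schmitt proved that networks of size $k$ need time $\Omega(l^{1/4}/k)$. We raise this bound to $\Omega(l/(k\log l))$, with no restriction on the weights or on the order of the product units. For networks of order $B$ we prove a second lower bound, $l/\log\max\{k+1,B\}$, and match it up to a constant factor when $B$ is polynomial in $k$. In particular, every fixed network needs time $\Omega(l)$, which is optimal. Both bounds hold even if the network has to be correct only on an arbitrarily short subinterval of $[0,1]$.

## 1 Introduction

Lower bounds for analog networks are hard to obtain when the weights are arbitrary real numbers. A product unit can raise its input to any power in one step, and a sigmoidal unit computes a transcendental function, so the usual degree arguments do not apply. Schmitt (2002) obtained a bound by means of the Vapnik-Chervonenkis (VC) dimension. He showed that a recurrent network of size $k$ needs time $\Omega(l^{1/4}/k)$ to compute the $l$th iterate $f_l$ of the logistic map, whereas time $2l+1$ suffices for one fixed network.

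Another approach is to count real zeros, of which $f_l-1/2$ has $2^l$. The estimates of Khovanskii (1991) have the form $2^{O(s^2)}$ for computations with $s$ units, and so lead to time bounds of order $\sqrt l/k$. In the same way, the results of Grigoriev (1982) and Risler (1985) show that the Chebyshev polynomial $T_n$ requires $\Omega(\sqrt{\log n})$ additions over the reals. This is closely related, since $f_l$ is $T_{2^l}$ up to a linear change of coordinates. The smaller estimate of Rojas (2003) concerns 2-adic zeros rather than real ones. Sharper oscillation bounds are known for piecewise linear and semi-algebraic units (see, e.g., Telgarsky, 2016; Sanford and Chatziafratis, 2021), but they cover neither the standard sigmoid nor unrestricted exponents. For Boolean functions and unrestricted sigmoidal circuits, Li et al. (2026) prove a nearly linear size bound in depth two. For general depth, the best bound they report is still a fourth root.

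We show here that the time needed for $f_l$ is essentially linear in $l$. Our main result, Theorem 5, is that every network of size $k$ requires time at least $l/(176\,k\log l)$, even if all its weights are chosen depending on $l$. The proof also raises the bound on the additive complexity of $T_n$ to $\Omega(\log n/\log\log n)$. Theorem 8 then removes the factor $\log l$ for networks whose exponents are bounded in magnitude. For a single network computing all the functions $f_l$, this closes the gap between Schmitt's bounds $\Omega(l^{1/4})$ and $O(l)$.

The proofs rely on differential algebra instead of counting zeros or dichotomies. We treat logarithmic differential forms by the methods of Ax (1971) and Rosenlicht (1976). That such methods give bounds independent of exponents is known from Zilber (2002) and Bombieri et al. (2007). Degree and multiplicity estimates from repeated differentiation appear in Gabrielov (1999) and Binyamini (2017). In complexity theory, related questions about circuits with roots, exponentials, and logarithms were studied by Grigoriev et al. (1995) and Grigoriev and Karpinski (1998). The main new step is to encode the correctness of a computation in a small polynomial system, and then to use complex conjugation to eliminate the unknown exponents.

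## 2 Analog Computation and Differential Forms

We use the *general recurrent neural networks* of Schmitt (2002) with one input $x$. A network of *size* $k$ has computation nodes $y_1,\dots,y_k$, whose values at time $0$ are constants. At time $\tau+1$, node $i$ takes the value

$$
x^{v_i}\prod_{j=1}^k y_j(\tau)^{w_{ij}},\qquad
\sigma\Big(v_ix+\sum_{j=1}^k w_{ij}y_j(\tau)-\theta_i\Big),\qquad\text{or}\qquad
v_ix+\sum_{j=1}^k w_{ij}y_j(\tau)-\theta_i,
$$

according to whether it is a *product*, *sigmoidal*, or *linear* unit. Here $\sigma(z)=1/(1+e^{-z})$, and all parameters are arbitrary reals. The network has *order at most* $B$ if $|v_i|+\sum_j|w_{ij}|\le B$ for every product unit $i$. This condition does not constrain the other units.

As in Schmitt's model, all computations must be defined and real-valued. In a product unit, factors with weight $0$ are omitted. If one of the remaining arguments is $0$, its weight must be positive, and the output is $0$. Otherwise the output is the corresponding product of powers of absolute values, with a sign determined by the signs of the arguments.

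A network *computes $f$ on an interval $J$ in time $t$* if for each $x\in J$ the value $f(x)$ occurs at some node at some time $\tau\le t$. The node and $\tau$ may depend on $x$. Schmitt's definition is the case $J=\mathbb R$. Intervals always have positive length, logarithms in bounds have base $2$, and $\mathbf i=\sqrt{-1}$.

It is convenient to work with unfolded computations (cf. Koiran and Sontag, 1998). A *chain of length $s$* on an open interval $I$ is a sequence $z_0=x,z_1,\dots,z_s$ of nonconstant real analytic functions that omit the values $0$ and $1$, such that each $z_j$ with $j\ge1$ has one of the forms

$$
z_j=\kappa_j\prod_{i<j}|z_i|^{w_{ji}},\qquad
z_j=\sigma(a_j(z_0,\dots,z_{j-1})),\qquad
z_j=a_j(z_0,\dots,z_{j-1}).
\tag{1}
$$

Here $\kappa_j$ and $w_{ji}$ are real numbers and $a_j$ is a real affine function.

**Lemma 1.** *Suppose a network of size $k$ and order at most $B$ computes a nonconstant polynomial $f$ on $J$ in time $t$. Then $f$ is a member of a chain of length at most $kt$ on some subinterval of $J$. The members can be assigned levels in $\{0,\dots,t\}$, with $z_0$ alone on level $0$, such that every other member depends on at most $k+1$ members, all of lower level. Each product in the chain satisfies $\sum_i|w_{ji}|\le B$.*

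*Proof.* Start with an open subinterval of $J$ that avoids $0$ and $1$. Suppose that on this interval every node value at time $\tau$ is analytic in $x$ and either is constant or omits $0$ and $1$. These values have constant signs, so the values at time $\tau+1$ are analytic. After shrinking the interval, the nonconstant ones omit $0$ and $1$. Continue up to time $t$.

One of the finitely many functions $y_i(\tau)$ agrees with $f$ at uncountably many points of the final interval, and hence on all of it. List the nonconstant functions $y_i(\tau)$ in order of time, give them level $\tau$, and absorb the constant ones into the coefficients in (1). $\square$

A chain defines an arc $\gamma=(z_0,\dots,z_s)$ in the set

$$
U=\{(Z_0,\dots,Z_s)\in\mathbb C^{s+1}: Z_j\notin\{0,1,\mathbf i,-\mathbf i\}\text{ for all }j\}.
$$

With the three cases of (1) we associate, respectively, the differential forms

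$$
\omega_j=\frac{dZ_j}{Z_j}-\sum_{i<j}w_{ji}\frac{dZ_i}{Z_i},\qquad
\omega_j=\frac{dZ_j}{Z_j}-\frac{d(1-Z_j)}{1-Z_j}-da_j,\qquad
\omega_j=dZ_j-da_j.
\tag{2}
$$

These forms are closed and regular on $U$, and their pullbacks along $\gamma$ vanish. The exponents occur in them only as coefficients.

The forms $dZ_0,\omega_1,\dots,\omega_s$ arise from $dZ_0,\dots,dZ_s$ by a triangular matrix that is invertible on $U$. Hence they are a basis at every point of $U$, and there is a unique vector field $\xi$ with $\xi Z_0=1$ and $\omega_j(\xi)=0$ for all $j$. Explicitly,

$$
\xi Z_j=\sum_{i<j}M_{ji}\,\xi Z_i,
\tag{3}
$$

where $M_{ji}$ is a real multiple of $Z_j/Z_i$, of $Z_j(1-Z_j)$, or of $1$. The arc $\gamma$ is a trajectory of $\xi$. That is, $(\xi F)\circ\gamma=(F\circ\gamma)'$ for every regular function $F$ on $U$.

We need two known results. The *degree* of a complex affine algebraic set is the sum of the degrees of its irreducible components.

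**Proposition 2.** (Heintz, 1983) *Algebraic sets $V,V'\subseteq\mathbb C^N$ satisfy $\deg(V\cap V')\le\deg V\cdot\deg V'$. In particular, a set defined by $r$ equations of degree at most $D$, where $D\ge1$, has degree at most $D^r$. The Zariski closure of the image of $V$ under a linear map has degree at most $\deg V$.*

For a tuple $g=(g_1,\dots,g_N)$ and $e\in\mathbb Z^N$, write $g^e=\prod_i g_i^{e_i}$.

**Proposition 3.** (Ax, 1971; Rosenlicht, 1976) *Let $K$ be a finitely generated field extension of $\mathbb C$. Let $g_1,\dots,g_N\in K\setminus\{0\}$, $h\in K$, and $\alpha\in\mathbb C^N$. If*

$$
\sum_i\alpha_i\frac{dg_i}{g_i}+dh=0
$$

*in the space $\Omega_{K/\mathbb C}$ of differentials, then $\alpha$ is a complex linear combination of integer vectors $e$ with $g^e\in\mathbb C$.*

The usual formulation says that if the $\alpha_i$ are linearly independent over $\mathbb Q$, then all $g_i$ are constant. To obtain the version above, write $\alpha=\sum_\nu\beta_\nu e_\nu$ with integer vectors $e_\nu$ and $\mathbb Q$-linearly independent numbers $\beta_\nu$, and apply that formulation to the elements $g^{e_\nu}$.

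## 3 Bounds on Computing Time

Let $\phi(x)=4x(1-x)$, and let $f_l$ be its $l$-fold composition. This polynomial has degree $2^l$ and satisfies

$$
f_l(\sin^2\theta)=\sin^2(2^l\theta).
\tag{4}
$$

We begin with an upper bound that improves as the network grows.

**Lemma 4.** *For all $l,m\ge1$, some network of size at most $3\cdot2^m+13$ and order at most $2$ computes $f_l$ on $\mathbb R$ in time $7\lceil l/m\rceil+1$.*

*Proof.* We have $f_m\le1$ on $\mathbb R$, and the critical values of $f_m$ lie in $\{0,1\}$. So the zeros of $2-f_m$ are nonreal and simple. This gives a real partial fraction expansion

$$
\frac1{2-f_m(y)}=\sum_{\nu=1}^{2^{m-1}}\frac{\alpha_\nu y+\beta_\nu}{q_\nu(y)},
$$

where the $q_\nu$ are quadratics without real zeros. Thus $f_m(y)$ is computed by a block of six layers. They produce, in turn, $y$ and $y^2$, the numerators and denominators, the quotients, their sum, its reciprocal, and $f_m(y)$. The block has $3\cdot2^{m-1}+5$ nodes. Initialize them with the values belonging to $y=0$. Each layer then always holds the values belonging to some real $y$, so no division by zero occurs. Note that $f_m(0)=0$.

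Write $l=b+jm$ with $1\le b\le m$. As in Schmitt's construction, take a node that is $1$ at time $0$ and $0$ afterwards. A second node, initially $0$, multiplies it by $x$ and feeds a block for $f_b$. A third node $y$, initially $0$, feeds a block for $f_m$ and receives the sum of the outputs of the two blocks. Then $y(8)=f_b(x)$ and $y(\tau+7)=f_m(y(\tau))$ for $\tau\ge8$. Hence $y(8+7j)=f_l(x)$. $\square$

The main result shows that, for fixed size, no choice of weights can save more than a logarithmic factor.

**Theorem 5.** *Suppose a general recurrent neural network of size $k$ computes $f_l$ in time $t$ on some subinterval of $[0,1]$. Then*

$$
l\le(8kt+36)\log(2kt+8).
$$

*In particular, for $l\ge2$,*

$$
t\ \ge\ \frac{l}{176\,k\log l}.
$$

We derive this from a statement about the functions $R_n(u)=\tan(n\arctan u)$ for positive integers $n$. With

$$
A(u)=\frac{1+\mathbf iu}{1-\mathbf iu}
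$$

we have $A(R_n(u))=A(u)^n$, so $R_n$ is a rational function of degree $n$.

**Lemma 6.** *If a chain of length $s\ge1$ has members $z_p,z_q$ with $z_q=R_n(z_p)$, then $n\le(3s^2+7)^{4s+2}$.*

*Proof.* The hypothesis says that the closed form

$$
\eta=\frac{dZ_q}{1+Z_q^2}-n\,\frac{dZ_p}{1+Z_p^2}
$$

pulls back to zero along $\gamma$. We shall subtract a constant linear combination of the $\omega_j$ from $\eta$ and show that the result vanishes on a variety whose degree is bounded in terms of $s$ alone. Intersecting this variety with its complex conjugate and projecting to a plane will give the graph of $R_n$.

*Step 1: A linear relation along the arc.* Expand $\eta$ in our basis as

$$
\eta=H\,dZ_0+\sum_{j=1}^sC_j\,\omega_j.
\tag{5}
$$

The coefficients are real rational functions regular on $U$, and $H=\eta(\xi)$. Since $H$ vanishes on $\gamma$, so does $H_m=\xi^mH$ for every $m\ge0$.

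The Lie derivative of a closed form $\omega$ is $L_\xi\omega=d(\omega(\xi))$. Therefore $L_\xi\eta=dH$, $L_\xi dZ_0=0$, and $L_\xi\omega_j=0$. Applying $L_\xi^{m+1}$ to (5) gives

$$
dH_m=H_{m+1}\,dZ_0+\sum_{j=1}^s(\xi^{m+1}C_j)\,\omega_j.
\tag{6}
$$

Let $c(x)\in\mathbb R^s$ have the entries $C_j(\gamma(x))$. Fix $x_0\in I$ and put $b=c(x_0)$. The vectors $c(x)-b$, $x\in I$, span a space of some dimension $r\le s$. In a basis of this space, the coordinates of $c(x)-b$ are $r$ linearly independent analytic functions that vanish at $x_0$. Their derivatives are therefore linearly independent too. By analyticity, the Wronskian of these derivatives is nonzero throughout some subinterval, to which we now restrict. There $c'(x),\dots,c^{(r)}(x)$ form a basis of the space. Hence

$$
c(x)-b=\sum_{m=0}^{s-1}\mu_m(x)\,c^{(m+1)}(x)
$$

with real analytic functions $\mu_m$, where $\mu_m=0$ for $m\ge r$. This also covers the case $r=0$. Put

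$$
\tilde\eta=\eta-\sum_{j=1}^s b_j\omega_j.
$$

By (5) and (6),

$$
\tilde\eta=\sum_{m=0}^{s-1}\mu_m(x)\,dH_m\qquad\text{at the point }\gamma(x).
\tag{7}
$$

This is an equality of linear forms on the whole tangent space $\mathbb C^{s+1}$.

*Step 2: A variety of small degree.* Let $Q=Z_0Z_1\cdots Z_s$ and $X=Q\xi$. By (3), $\xi Z_j$ is a sum of products of the $M_{ji}$ along increasing sequences of indices. Each such product is a polynomial of degree at most $2s$ divided by a product of distinct variables. Thus $XZ_j$ is a polynomial of degree at most $3s+1$, and $X$ raises degrees by at most $3s$. Define

$$
h_0=(1+Z_p^2)\,XZ_q-n(1+Z_q^2)\,XZ_p,\qquad h_m=X^mh_0.
$$

For $0\le m<s$, these are real polynomials of degree at most $3s^2+3$.

We have $h_0=GH$ with $G=Q(1+Z_p^2)(1+Z_q^2)$. By induction, $h_m$ equals $GQ^mH_m$ plus a combination of $H_0,\dots,H_{m-1}$ with real rational coefficients regular on $U$. Since $G$ and $Q$ have no zeros in $U$, this triangular system can be inverted on $U$. All $H_m$ and $h_m$ vanish on $\gamma$, so along $\gamma$ their differentials are related by the same triangular matrix. Consequently, (7) becomes

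$$
\tilde\eta=\sum_{m=0}^{s-1}\lambda_m(x)\,dh_m\qquad\text{at the point }\gamma(x),
\tag{8}
$$

with real analytic functions $\lambda_m$.

By (2), the coefficient of $dZ_j$ in $\tilde\eta$ has the form $P_j(Z_j)/D(Z_j)$, where $D(Z)=Z(1-Z)(1+Z^2)$ and $\deg P_j\le4$. Introduce variables $Y_0,\dots,Y_{s-1}$, and let $V\subseteq\mathbb C^{2s+1}$ be defined by

$$
\begin{aligned}
h_m(Z)&=0 &&(0\le m<s),\\
P_j(Z_j)&=D(Z_j)\sum_{m=0}^{s-1}Y_m\frac{\partial h_m}{\partial Z_j}(Z) &&(0\le j\le s).
\end{aligned}
\tag{9}
$$

These are $2s+1$ equations of degree at most $3s^2+7$. By (8), $V$ contains the real arc $\Gamma(x)=(\gamma(x),\lambda(x))$. The Zariski closure of this arc is irreducible, because the analytic functions on an interval form an integral domain. So $\Gamma$ lies in an irreducible component $S$ of $V$. Proposition 2 gives

$$
\deg S\le(3s^2+7)^{2s+1}.
\tag{10}
$$

As $S$ contains $\Gamma$, its points with $Z\in U$ form a dense open subset. In the function field $K$ of $S$, the first line of (9) gives $h_m=0$, and hence $dh_m=0$. The second line then gives

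$$
\tilde\eta=\sum_mY_m\,dh_m=0\qquad\text{in }\Omega_{K/\mathbb C}.
\tag{11}
$$

*Step 3: Complex conjugation.* Write $A_p=A(Z_p)$ and $A_q=A(Z_q)$. Then

$$
\eta=\frac1{2\mathbf i}\Big(\frac{dA_q}{A_q}-n\,\frac{dA_p}{A_p}\Big).
$$

Apply Proposition 3 to (11), with the tuple consisting of $A_p$, $A_q$, and all $Z_j$ and $1-Z_j$. The coefficient belonging to $A_q$ is nonzero. So there are integers $\alpha,\beta$ with $\beta\ne0$, a product $F$ of integer powers of the $Z_j$ and $1-Z_j$, and a constant $\kappa\ne0$ such that

$$
A_p^\alpha A_q^\beta F=\kappa
$$

at all points of $S$ with $Z\in U$.

Let $\bar S$ be the image of $S$ under complex conjugation. It is a variety of the same degree as $S$. Since $\overline{A(\bar u)}=1/A(u)$ and $F$ has real coefficients, we have

$$
A_p^{-\alpha}A_q^{-\beta}F=\bar\kappa
$$

at all points of $\bar S$ with $Z\in U$. The arc $\Gamma$ is real, so it lies in some irreducible component $S'$ of $S\cap\bar S$. Dividing the two equations, we find that

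$$
A(Z_p)^{2\alpha}A(Z_q)^{2\beta}=\kappa/\bar\kappa
$$

on a dense open subset of $S'$.

Because $\beta\neq0$, this is a nontrivial equation in $Z_p$ and $Z_q$. Hence the closure of the projection of $S'$ to the $(Z_p,Z_q)$-plane is irreducible of dimension at most one. It contains infinitely many points of the graph of $R_n$, since $z_p$ is nonconstant. It is therefore the closure of that graph. A generic line $Z_q=\text{const}$ meets this curve in $n$ points. By Proposition 2 and (10),

$$
n\le\deg S'\le(\deg S)^2\le(3s^2+7)^{4s+2}.\qquad\square
$$

*Proof of Theorem 5.* By Lemma 1, $f_l$ belongs to a chain of length at most $kt$ on an interval $I\subseteq(0,1)$. On this interval $0<f_l<1$. Write $x=\sin^2\theta$ with $0<\theta<\pi/2$, and let $n=2^l$. Append to the chain the four functions

$$
1-x,\qquad 1-f_l,\qquad u=x^{1/2}(1-x)^{-1/2},\qquad v=\pm f_l^{1/2}(1-f_l)^{-1/2}.
$$

Then $u=\tan\theta$, and by (4) a constant choice of sign gives $v=\tan n\theta$. Shrink $I$ so that $u$ and $v$ omit the value $1$. We have obtained a chain of length at most $s=kt+4$ in which $v=R_n(u)$. Since $3s^2+7\le4s^2$, Lemma 6 yields

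$$
l\le(4s+2)\log(4s^2)=(8kt+36)\log(2kt+8).
$$

The second assertion is clear if $kt>l$. Otherwise $1\le kt\le l$, and $2l+8\le l^4$ gives $l\le44kt\cdot4\log l$. $\square$

The proof uses only the length of the chain. It therefore also shows that feedforward networks of any depth need size $\Omega(l/\log l)$ for $f_l$. In algebraic complexity it has the following consequence.

**Corollary 7.** *A real straight-line program that computes $T_n$ on a subinterval of $[-1,1]$ contains $\Omega(\log n/\log\log n)$ additions and subtractions. This holds even if constants, multiplications, divisions, and real powers of positive quantities are free.*

*Proof.* Suppose there are $r$ additions and subtractions. Shrink the interval as in Lemma 1. Every intermediate result is then a constant times a product of powers of the absolute values of $x$ and of the sums computed so far. Thus $T_n$ belongs to a chain of length at most $3r+1$. For $x=\cos\theta$ we have $T_n(x)=\cos n\theta$. Append the six functions $1\pm x$, $1\pm T_n$,

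$$
\tan\frac\theta2=\sqrt{\frac{1-x}{1+x}},\qquad
\tan\frac{n\theta}2=\pm\sqrt{\frac{1-T_n}{1+T_n}},
$$

shrink the interval again, and apply Lemma 6. $\square$

Our second lower bound has no factor $\log l$. It extends the familiar degree bound for arithmetic circuits to irrational exponents and to sigmoidal units with arbitrary weights.

**Theorem 8.** *Suppose a general recurrent neural network of size $k$ and order at most $B$ computes a polynomial $f$ of degree $n\ge1$ in time $t$ on some interval. Then $n\le\max\{k+1,B\}^t$. In particular, computing $f_l$ requires*

$$
t\ \ge\ \frac{l}{\log\max\{k+1,B\}}.
$$

*Proof.* The arc $\gamma$ need not be algebraic. We replace it by an algebraic curve in its Zariski closure on which the degrees of the coordinates almost obey the rules for arithmetic circuits.

Take the chain from Lemma 1. Let $W$ be the Zariski closure of $\gamma$, and let $m\ge1$ be its dimension. The function field of $W$ is $K=\mathbb C(z_0,\dots,z_s)$. By (3), the derivation $\partial=d/dx$ maps $K$ into itself, and its constants are $\mathbb C$.

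View the $\omega_j$ as elements of the $m$-dimensional $K$-vector space $\Omega_{K/\mathbb C}$. They all annihilate $\partial$, so their span has a basis $\omega_{j_1},\dots,\omega_{j_r}$ with $r\le m-1$. Write

$$
\omega_j=\sum_{\nu=1}^r\alpha_{j\nu}\,\omega_{j_\nu},\qquad\alpha_{j\nu}\in K.
\tag{12}
$$

Following Ax (1971), apply the Lie derivative $L_\partial$. It annihilates every $\omega_j$, so $\sum_\nu(\partial\alpha_{j\nu})\,\omega_{j_\nu}=0$. Hence all $\alpha_{j\nu}$ lie in $\mathbb C$.

Let $g=(Z_0,\dots,Z_s,1-Z_0,\dots,1-Z_s)$. Let $\Lambda$ be the lattice of integer vectors $e$ such that $g^e$ is constant on $W\cap U$. Formula (2) expresses $\omega_j$ as $\sum_ie_{ji}\,dg_i/g_i$ plus the differential of an affine function, where $e_j=(e_{ji})_i$ is a real vector. Applying Proposition 3 to (12) and taking real parts, we get

$$
e_j\in\mathbb R\Lambda+\mathbb Re_{j_1}+\dots+\mathbb Re_{j_r}\qquad(1\le j\le s),
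$$

where $\mathbb R\Lambda$ is the real span of $\Lambda$. Put $\rho=\max\{k+1,B\}\ge2$, and fix $0<\varepsilon<\rho^{-t}$. Approximate the $e_{j_\nu}$ closely by rational vectors and clear denominators. This gives integer vectors $b_1,\dots,b_r$ such that every $e_j$ is within $\ell_1$-distance $\varepsilon$ of the space

$$
E=\mathbb R\Lambda+\mathbb Rb_1+\dots+\mathbb Rb_r.
$$

The functions $g^{b_1},\dots,g^{b_r}$ define a morphism $W\cap U\to\mathbb C^r$. Since $r<m$, any nonempty fiber contains an irreducible curve. Let $\mathcal C$ be the smooth projective model of such a curve. Each $g_i$ is a nonzero rational function on $\mathcal C$. Denote by $d_j$ the degree of the function $Z_j$ on $\mathcal C$, where constants have degree $0$, and let $d=\max_jd_j$. Then $d>0$.

The divisor of a nonzero rational function on $\mathcal C$ has $\ell_1$-norm equal to twice its degree. The linear map $e\mapsto\sum_ie_i\operatorname{div}g_i$ vanishes on $E$, because $g^e$ is constant on $\mathcal C$ for $e\in\Lambda$ and for $e=b_\nu$. It follows that

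$$
\Big\|\sum_ie_{ji}\operatorname{div}g_i\Big\|_1\le2\varepsilon d\qquad(1\le j\le s).
\tag{13}
$$

We now consider the three types of unit.

- For a product, (13) gives $d_j\le\sum_i|w_{ji}|\,d_i+\varepsilon d$.
- For a sigmoid, the divisor in (13) is that of $Z_j/(1-Z_j)$, a function of degree $d_j$. So $d_j\le\varepsilon d$.
- For a linear unit, the equation $Z_j=a_j(Z)$ holds on $W$, and hence on $\mathcal C$. So $d_j$ is at most the sum of the degrees of its at most $k+1$ arguments.

Let $\delta_\tau$ be the largest $d_j$ on the levels up to $\tau$. We have shown that $\delta_\tau\le\rho\,\delta_{\tau-1}+\varepsilon d$. Since $\delta_0=d_0$ and $\delta_t=d$, this implies

$$
d\le\rho^td_0+\varepsilon\rho^td.
$$

Finally, one of the coordinates equals $f(Z_0)$ on $W$, and hence on $\mathcal C$. Thus $nd_0\le d$. Combining the two inequalities gives $(1-\varepsilon\rho^t)\,n\le\rho^t$. Now let $\varepsilon\to0$. $\square$

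Together with Lemma 4, applied with $m=\lfloor\log((k-13)/3)\rfloor$, this determines the computing time up to a constant factor in the following two settings.

**Corollary 9.** *(a) Every general recurrent neural network needs time $\Omega(l)$ for the functions $f_l$. This remains true if all parameters other than the weights of the product units are chosen anew for each $l$. The upper bound $2l+1$ of Schmitt (2002) is therefore optimal up to a constant factor.*

*(b) Fix $C\ge1$. For $k\ge19$ and $2\le B\le k^C$, the least time in which a network of size at most $k$ and order at most $B$ computes $f_l$ is $\Theta(1+l/\log k)$.*

The last result shows that Theorem 5 depends both on the computation being real and on the location of the interval.

**Proposition 10.** *For every $l$, some network of size $7$ computes $f_l$ on $(1,\infty)$ in time $5$. If complex intermediate values are admitted, it does so on all of $\mathbb R$.*

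*Proof.* Let $n=2^l$, initialize all nodes with $1$, and use the update rules

$$
y_1=x-1,\quad y_2=x^{1/2}y_1^{1/2},\quad y_{3,4}=1-2x\pm2y_2,\quad y_{5,6}=y_{3,4}^{\,n},\quad y_7=\tfrac14(2-y_5-y_6).
$$

The odd powers of $y_2$ cancel in $y_7$, so $y_7(5)$ is a polynomial in $x$. For $x=\sin^2\theta$, the values $y_3(3)$ and $y_4(3)$ are $e^{\pm2\mathbf i\theta}$, so $y_7(5)=\sin^2n\theta$. By (4), the polynomial is $f_l$. For $x>1$, all values are real. $\square$

## 4 Conclusions and Perspectives

Iterating the logistic map step by step is essentially the fastest way for an analog network of fixed size to compute $f_l$. Sigmoidal units with arbitrary weights and product units of bounded order save at most a constant factor. Exponents of unlimited magnitude, tuned to each $l$, save at most a factor $O(\log l)$.

Schmitt (2002) remarks that his lower bounds carry over to complex-valued computations, and he also lists networks over the complex numbers as a topic for further study. Proposition 10 shows that once complex intermediate values are allowed, there is no growing lower bound for $f_l$ that is uniform in the weights.

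Several questions remain. We do not know whether the factor $\log l$ in Theorem 5 can be removed. It comes from the system (9), in which $O(s)$ equations have degrees that grow with $s$. For unrestricted order, the dependence on the size is also open, lying between the $1/k$ of Theorem 5 and the $1/\log k$ of Lemma 4. Finally, our proofs use exact computation in an essential way. Unlike arguments based on the VC dimension or on counting zeros, they do not extend directly to approximation or to noisy networks.
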